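# Deep Convolutional Networks learn their kernel before they can predict

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $N$ labelled images carry the same information about the filters of a finite (residual) convolutional neural network (CNN) as one observation of the network's kernel in Gaussian white noise. If the dense output layer reads $D$ locations, the signal-to-noise ratio is $N^2/2D$, and the equivalence is asymptotically exact for $1\ll N\ll D$. It holds for standardised outputs and locally dependent images, with an error bound that does not depend on the number of parameters. The kernel of a fixed network is therefore learned from about $\sqrt D$ examples, although no method predicts better than chance until $N$ is of order $D$. Further, in this range a network with $C$ channels matches its Gaussian process (GP) limit if and only if $C\gg N^2/D$. For large non-overlapping filters we obtain the exact Bayes-optimal learning curve of the kernel, at any depth and any fixed number of channels. From depth two onwards it is discontinuous.

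## 1 Introduction

A Bayesian CNN with infinitely many channels is a GP (Garriga-Alonso et al., 2019; Novak et al., 2019). This makes inference exact, but it also fixes the kernel before any data arrive. A finite CNN can learn its kernel (Aitchison, 2020). To know what the limit gives up, we need to know how much a training set reveals about the filters, and at what sample size.

Three kinds of answer are available. Large deviation theory is rigorous for deep nonlinear networks, but keeps the training set fixed (Bassetti et al., 2026; Papagiannouli et al., 2026). Exact formulae allow a growing training set, but require linear networks (Bassetti et al., 2024). Methods from statistical physics treat both nonlinearity and growing data, through approximations that remain unproved (Seroussi et al., 2023; Baglioni et al., 2026).

The architecture of Garriga-Alonso et al. (2019) offers another route. To keep their kernel cheap, they replace pooling by a dense layer with independent weights at every location. Given the filters, the output is then a GP at *any* number of channels, and its kernel is an average over $D$ locations. We can therefore take the image to be large and leave the network finite.

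Here we use this limit to reduce filter learning to denoising. The product of two labels is a noisy evaluation of the kernel. The roughly $N^2/2$ products are functions of only $N$ numbers, yet we prove that they are worth as much as independent evaluations, and that the data contain nothing further (Theorem 1). The proof never takes a union bound over filters, so it applies to networks with any number of parameters.

The reduction separates learning a representation, at $N\asymp\sqrt D$, from learning to predict, which needs $N\gtrsim D$ (Corollary 1). It also gives the number of channels at which the GP limit becomes valid (Corollary 2). Finally, we solve the denoising problem for a family of deep nonlinear CNNs in which every layer is unknown (Theorem 2). All results concern Bayes-optimal inference, with labels drawn from the prior.

## 2 Kernel learning in a finite CNN

### 2.1 A convolutional network prior with standardised outputs

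Starting from an image $h^{(0)}=X$, the network computes

$$
A^{(\ell)}_{i,\mu}=b^{(\ell)}_i+\sum_{j=1}^{C^{(\ell-1)}}\sum_{x=1}^{F}U^{(\ell)}_{i,j,x}\,h^{(\ell-1)}_{j,\nu(\mu,x)},\qquad h^{(\ell)}=\phi(A^{(\ell)}),
$$

for $\ell=1,\dots,L$, where $\nu(\mu,x)$ is the $x$th location in the $\mu$th patch. The parameters are independent, with $b^{(\ell)}_i\sim\mathcal N(0,\sigma_b^2)$ and $U^{(\ell)}_{i,j,x}\sim\mathcal N(0,\sigma_w^2/(FC^{(\ell-1)}))$. We write $W$ for all of them. Strides, padding and skip connections are allowed.

The last feature map has $C$ channels and $D$ locations. Fix $\sigma\in(0,1)$ and $\epsilon>0$. We standardise the feature map over the image distribution, in the manner of batch normalisation:

$$
\Phi_{W,\mu}=\sqrt{\frac{1-\sigma^2}{C(\epsilon+\tau_\mu)}}\,\big(h^{(L)}_\mu-\mathbb E_Xh^{(L)}_\mu\big),\qquad \tau_\mu=\tfrac1C\,\mathbb E_X\big|h^{(L)}_\mu-\mathbb E_Xh^{(L)}_\mu\big|^2 .
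$$

The output is $f(X)=D^{-1/2}\sum_\mu\langle v_\mu,\Phi_{W,\mu}(X)\rangle$, with independent standard normal vectors $v_\mu$. Given $W$, it is a GP with kernel

$$
k_W=\frac1D\sum_{\mu=1}^Dq_{W,\mu},\qquad q_{W,\mu}(X,X')=\langle\Phi_{W,\mu}(X),\Phi_{W,\mu}(X')\rangle. \tag{1}
$$

Put $\rho_W=\mathbb E_Xk_W(X,X)$. We observe iid images $\mathbf X=(X_1,\dots,X_N)$ and labels $y_i=f(X_i)+\sqrt{1-\rho_W}\,z_i$, with independent standard normal $z_i$. Thus

$$
\mathbf y\mid W,\mathbf X\sim\mathcal N(0,\mathbf I+\mathbf K_W),\qquad \mathbf K_W:=[k_W(X_i,X_j)]_{i,j}-\rho_W\mathbf I .
$$

The labels have mean zero and variance one for every $W$. Without standardisation, their sample mean and variance would give information about two scalar functions of $W$ at sample sizes unrelated to $D$.

We use only the following properties. Here $\|\cdot\|_p$ is the $L^p$ norm over all randomness, including $W$.

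- **(A1) Locality.** $\Phi_{W,\mu}$ depends on $X$ only through a receptive field $X_{[\mu]}$. There is a symmetric, reflexive adjacency relation $\mu\sim\nu$ with at most $r$ neighbours per location. Two sets of receptive fields are independent whenever no location in one is adjacent to a location in the other.
- **(A2) Standardisation.** For every $W$ and $\mu$, $\mathbb E_X\Phi_{W,\mu}=0$ and $\mathbb E_X|\Phi_{W,\mu}|^2\le1-\sigma^2$.
- **(A3) Moments.** $\|q_{W,\mu}(X,X)\|_8\le B$ for every $\mu$.

For independent pixels and $3\times3$ filters of stride one, (A1) holds with $r=(4L+1)^2$. If $\phi$ is Lipschitz and the pixels have bounded 16th moments, (A3) holds with $B$ independent of the filter sizes and channel counts. This follows by induction, since each convolution is Gaussian given the layers below. Any other prior satisfying (A1)–(A3) is also covered, and $\Phi_{W,\mu}$ may take values in a separable Hilbert space.

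### 2.2 The equivalent denoising problem

We give kernels the norm $\|k\|^2=\mathbb E_{X,X'}k(X,X')^2$, with $X,X'$ independent. The natural scale is $\Sigma_W:=\sqrt D\,k_W$, which satisfies $\|\Sigma_W\|^2\le r$ (Lemma 1 below). The information about the filters and the smallest achievable error in the kernel are

$$
I_N=I(W;\mathbf X,\mathbf y),\qquad M_N=\mathbb E\big\|\Sigma_W-\mathbb E[\Sigma_W\mid\mathbf X,\mathbf y]\big\|^2 .
$$

In the denoising problem we observe only

$$
\mathcal G_s=\sqrt s\,\Sigma_W+\text{white noise}.
$$

That is, each coefficient of $\sqrt s\,\Sigma_W$ in an orthonormal basis is seen with independent $\mathcal N(0,1)$ noise. Let $I^G(s)$ and $M^G(s)$ be the corresponding information and error.

We also compare the CNN with a single GP. Let $k_0$ be any non-random kernel of the form (1) satisfying (A1)–(A3), such as zero or the infinite-channel limit. Define $q_{0,\mu}$, $\mathbf K_0$ and $\Sigma_0$ accordingly, and put

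$$
\mathrm{KL}_N=\mathbb E_{\mathbf X}\,\mathrm{KL}\big(p(\mathbf y\mid\mathbf X)\,\big\|\,\mathcal N(0,\mathbf I+\mathbf K_0)\big).
$$

Let $\theta$ be the largest of the norms $\|(q_{W,\mu}-q_{0,\mu})(X,X')\|_8$ and $\|(q_{W,\mu}-q_{0,\mu})(X,X)\|_8$. We always have $\theta\le2B$.

**Theorem 1.** *Assume (A1)–(A3) and $2\le N\le D$. Set*

$$
t=\frac{N^2}{2D},\qquad \eta=\sqrt{\frac ND}+\frac1{\sqrt N}.
$$

*There is a constant $c=c(r,B,\sigma)$ such that:*

1. $|I_N-I^G(t)|\le c\,\theta^2t\eta$.
2. *For every $\delta\in(0,1)$,*
$$M^G((1+\delta)t)-c\,\theta^2\eta/\delta\;\le\; M_N\;\le\; M^G((1-\delta)t)+c\,\theta^2\eta/\delta .$$
3. $\big|\mathrm{KL}_N-\tfrac t2\,\mathbb E\|\Sigma_W-\Sigma_0\|^2+I^G(t)\big|\le c\,\theta^2t\eta$.
4. *Every predictor of a new label, even one that is told $W$, has mean squared error at least $1-rN/(\sigma^2D)$.*

### 2.3 Argument for the equivalence

We gradually erase the labels while strengthening $\mathcal G_s$, and show that the total information stays nearly constant. In this section $c$ and the constants in $O(\cdot)$ depend only on $r,B,\sigma$. Write $\alpha=N/D$, so that $N\alpha=2t$.

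**Interpolation.** For $u\in[0,1]$, replace the labels by $\sqrt u\,\mathbf y+\sqrt{1-u}\,\mathbf z'$, with fresh standard normal $\mathbf z'$, and continue to call them $\mathbf y$. Given $W$ and $\mathbf X$, their precision matrix is

$$
\mathbf G_W=(\mathbf I+u\mathbf K_W)^{-1}\preceq\sigma^{-2}\mathbf I .
$$

Let $J(u,s)$ and $M(u,s)$ be the information and error when we observe $\mathcal O=(\mathbf X,\mathbf y,\mathcal G_s)$. The function $M$ is nonincreasing in both arguments. It is continuous because $\Sigma_W$ is bounded and the law of $(W,\mathcal O)$ is continuous in total variation.

Draw $W'$ from the posterior, so that $W$ and $W'$ are iid given $\mathcal O$. Then $(W',\mathcal O)$ has the law of $(W,\mathcal O)$, and $\mathbb E\|\Sigma_W-\Sigma_{W'}\|^2=2M$. We have

$$
\partial_sJ=\tfrac12M,\qquad \partial_uJ=\frac1{4u}\,\mathbb E\big|(\mathbf G_W-\mathbf G_{W'})\mathbf y\big|^2. \tag{2}
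$$

The first identity is the I-MMSE formula (Guo et al., 2005). The second follows from de Bruijn's identity (Stam, 1959), which for a density $p_u$ evolving as above reads

$$
\partial_u\mathrm{KL}(p_u\|\mathcal N(0,\mathbf I))=\tfrac1{2u}\,\mathbb E|\nabla\log p_u(\mathbf y)+\mathbf y|^2 .
$$

Apply it to $p(\mathbf y\mid W,\mathbf X)$ and to $p(\mathbf y\mid\mathbf X,\mathcal G_s)$, and subtract. The two scores are $-\mathbf G_W\mathbf y$ and its posterior mean, so the difference is $1/(2u)$ times the expected posterior variance of $\mathbf G_W\mathbf y$.

**Moment bounds.** The following lemma is proved in Appendix A.1. Put $\boldsymbol\Delta_W=\mathbf K_W-\mathbf K_0$.

**Lemma 1.**

*(a) The integral operator of $k_W$ has norm at most $r/D$, and $\|\Sigma_W\|^2\le r$.*

*(b) Each entry of $\boldsymbol\Delta_W$ has $L^8$ norm at most $c\theta/\sqrt D$, and $\mathbb E\operatorname{tr}\boldsymbol\Delta_W^4\le c\theta^4N\alpha^2$. The same holds for $\mathbf K_W$ and $\mathbf K_0$, with $B$ in place of $\theta$.*

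*(c) For a fresh image $\tilde X$ and any function $g_W$,*

$$\Big\|\sum_{j\ge2}g_W(\tilde X,X_j)\,y_j\Big\|_4\le c\sqrt N\,\|g_W(X,X')\|_8 .$$

We also need two standard inequalities. For probability laws $P,Q$ and matrices $\mathbf A,\mathbf A'\succeq\sigma^2\mathbf I$,

$$
|\mathbb E_Pg-\mathbb E_Qg|^2\le2\,\mathrm{KL}(P\|Q)\,(\mathbb E_Pg^2+\mathbb E_Qg^2), \tag{3}
$$

$$
\mathrm{KL}(\mathcal N(0,\mathbf A)\|\mathcal N(0,\mathbf A'))\le\|\mathbf A-\mathbf A'\|_{\rm F}^2/(2\sigma^4). \tag{4}
$$

The first is Cauchy–Schwarz with the Hellinger distance. The second follows from the formula for the symmetrised divergence.

**Decoupling the posterior from the images.** The main difficulty is that $W'$ has been fitted to $\mathbf X$ and may have very many parameters. We show that it nevertheless holds little information about any one image, or about a typical location.

**Lemma 2.** *Uniformly in $u$ and $s$,*

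$$
\mathbb E\big|(\mathbf K_W-\mathbf K_{W'})\mathbf y\big|^2=2t\,\mathbb E\|\Sigma_W-\Sigma_{W'}\|^2+O(\theta^2t\eta).
$$

*The same holds with $k_{W'}$ replaced by $k_0$.*

*Proof.* We first claim that

$$
I(\mathbf X;W,W',\mathbf y)\le cN\alpha,\qquad I(X_1;W,W',\mathbf y,X_2,\dots,X_N)\le c\alpha. \tag{5}
$$

Since $W$ and $W'$ are iid given $\mathcal O$,

$$
I(\mathbf X;W'\mid W,\mathbf y,\mathcal G_s)\le I(\mathbf X,W;W'\mid\mathbf y,\mathcal G_s)=I(\mathbf X;W\mid\mathbf y,\mathcal G_s)\le I(\mathbf X;W,\mathbf y,\mathcal G_s).
$$

The last quantity equals $I(\mathbf X;\mathbf y\mid W)$. By the chain rule, $I(\mathbf X;W,W',\mathbf y)\le2I(\mathbf X;\mathbf y\mid W)$. Comparing the law of $\mathbf y$ with $\mathcal N(0,\mathbf I)$ through (4) bounds this by $c\,\mathbb E\|\mathbf K_W\|_{\rm F}^2\le cN\alpha$.

For the second bound, repeat the argument conditionally on $X_2,\dots,X_N$. Now compare with the Gaussian obtained by setting the first row and column of $\mathbf K_W$ to zero. Only $2N-1$ entries change, which proves (5).

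*Resampling one image.* Put $H=k_W-k_{W'}$ and $T(x)=\sum_{j\ge2}H(x,X_j)y_j$. To bound a moment involving $H$, we write $H=(k_W-k_0)-(k_{W'}-k_0)$ and use that $(W',\mathcal O)$ has the law of $(W,\mathcal O)$. As $X_1$ is independent of $(W,(X_j,y_j)_{j\ge2})$, Lemma 1 gives

$$
\|T(X_1)\|_4+\|T(\tilde X)\|_4\le c\theta\sqrt\alpha .
$$

The first coordinate of $(\mathbf K_W-\mathbf K_{W'})\mathbf y$ is $T(X_1)$ plus a diagonal term of $L^2$ norm at most $c\theta/\sqrt D$. By (3) and (5), replacing $X_1$ with $\tilde X$ changes $\mathbb ET^2$ by at most $c\theta^2\alpha^{3/2}$. The examples are exchangeable, so

$$
\mathbb E\big|(\mathbf K_W-\mathbf K_{W'})\mathbf y\big|^2=N\,\mathbb ET(\tilde X)^2+O(\theta^2t\eta). \tag{6}
$$

*Resampling two locations.* Put $H_\mu=q_{W,\mu}-q_{W',\mu}$ and $T_\mu=\sum_{j\ge2}H_\mu(\tilde X,X_j)y_j$. Averaging over $\tilde X$ removes all non-adjacent pairs:

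$$
\mathbb ET(\tilde X)^2=D^{-2}\sum_{\mu\sim\nu}\mathbb E\,T_\mu T_\nu .
$$

For an adjacent pair $e=(\mu,\nu)$, let $\mathbf X_e$ consist of these two receptive fields in all $N$ images. Let $\iota_e=I(\mathbf X_e;W,W',\mathbf y)$. Greedy colouring splits the at most $rD$ pairs into $4r^2$ classes, within each of which the $\mathbf X_e$ are independent. Mutual information is superadditive over independent variables, so (5) gives $\sum_e\iota_e\le cN\alpha$. Hence $\sum_e\sqrt{\iota_e}\le cN$.

Replace $\mathbf X_e$ by an independent copy, keeping $W,W',\mathbf y$. Before the replacement, $\|T_\mu\|_4\le c\theta\sqrt N$ by Lemma 1(c). Afterwards the same bound holds, because $T_\mu$ is a sum of conditionally independent centred terms. By (3), $\mathbb ET_\mu T_\nu$ changes by at most $c\theta^2N\sqrt{\iota_e}$. Its new value is $\mathbb E[\langle H_\mu,H_\nu\rangle\sum_{j\ge2}y_j^2]$. Summing over $e$,

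$$
\mathbb ET(\tilde X)^2=\mathbb E\Big[\|H\|^2\sum_{j\ge2}y_j^2\Big]+O(\theta^2\alpha^2). \tag{7}
$$

Given $W$ and $\mathbf X$, the variable $|\mathbf y|^2$ has mean $N+u\operatorname{tr}\mathbf K_W$ and variance $2\operatorname{tr}(\mathbf I+u\mathbf K_W)^2$. Lemma 1(b) therefore gives $\|\sum_{j\ge2}y_j^2-N\|_2\le c\sqrt N$. It also bounds the $L^2$ norm of $\|H\|^2$ by $c\theta^2/D$. Replacing the sum in (7) by $N$ thus changes (6) by $O(\theta^2t/\sqrt N)$, which proves the lemma. The proof for $k_0$ is the same with $W'$ omitted. ∎

**Completing the argument.** The resolvent identity gives

$$
\mathbf G_W-\mathbf G_0=-u\boldsymbol\Delta_W+u^2\big(\boldsymbol\Delta_W\mathbf K_W+\mathbf G_0\mathbf K_0\boldsymbol\Delta_W\big)\mathbf G_W. \tag{8}
$$

Given $W$ and $\mathbf X$, the vector $\mathbf G_W\mathbf y$ has covariance $\mathbf G_W\preceq\sigma^{-2}\mathbf I$. For symmetric matrices, $\|\mathbf A\mathbf A'\|_{\rm F}^4\le\operatorname{tr}\mathbf A^4\operatorname{tr}\mathbf A'^4$. By Lemma 1(b), the second term of (8) applied to $\mathbf y$ has mean square at most $cu^4\theta^2t\alpha$. The same is true for $W'$. Since $M\le c\theta^2$, Eq. (2) and Lemma 2 yield

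$$
\partial_uJ=ut\,M+O(\theta^2t\eta). \tag{9}
$$

Along a curve on which $u^2t+s$ is constant, the term $utM$ cancels against $\partial_sJ=M/2$. At $u=0$ the labels are independent of $W$, and $J$ is continuous there by (4). Therefore

$$
J(u,s)=I^G(u^2t+s)+O(\theta^2t\eta). \tag{10}
$$

Taking $(u,s)=(1,0)$ proves part 1.

For part 2, monotonicity of $M$ together with (2) and (9) gives

$$
J(1,\delta t)-J(1,0)\;\le\;\tfrac{\delta t}2M_N\;\le\; J(1,0)-J(\sqrt{1-\delta},0)+O(\theta^2t\eta).
$$

Substitute (10) on both sides, and use that $(I^G)'=M^G/2$ is nonincreasing.

For part 3, the chain rule and differentiation of the Gaussian divergence give

$$
\mathrm{KL}_N+I_N=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\mathbf I+\mathbf K_W)\|\mathcal N(0,\mathbf I+\mathbf K_0)\big)=\int_0^1\frac{\mathbb E|(\mathbf G_W-\mathbf G_0)\mathbf y|^2}{2u}\,du .
$$

By (8) and Lemma 2, the integral is $\frac t2\mathbb E\|\Sigma_W-\Sigma_0\|^2+O(\theta^2t\eta)$. Now apply part 1.

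For part 4, take $u=1$. Given $W$, the best prediction at $\tilde X$ is $\mathbf d^\top\mathbf G_W\mathbf y$, where $d_j=k_W(\tilde X,X_j)$. Its mean square is $\mathbb E\,\mathbf d^\top\mathbf G_W\mathbf d\le rN/(\sigma^2D)$, and the label has variance one. ∎

## 3 Sample sizes for ConvNets and ResNets

In Sections 3.1 and 3.2 the pixels are iid and bounded, the stride is one, the padding is circular and $\phi$ is Lipschitz. The depth and filter size are fixed. We let $N\to\infty$ with $N=o(D)$.

### 3.1 Learning the kernel of a fixed network

By translation invariance,

$$
\langle\Sigma_W,\Sigma_{W'}\rangle=\sum_{\nu\sim\mu}\big\|\mathbb E_X\Phi_{W,\mu}\Phi_{W',\nu}^\top\big\|_{\rm F}^2 \tag{11}
$$

for any $\mu$. This does not depend on $D$ once the image is large enough, so neither does the denoising problem.

**Corollary 1.** *Fix a ConvNet or ResNet with finitely many channels. If $N^2/2D\to t\in[0,\infty]$, then $M_N\to M^G(t)$. In particular, $M_N$ tends to the prior variance of $\Sigma_W$ if $N\ll\sqrt D$, and to zero if $N\gg\sqrt D$. In all cases the best test error tends to one, the error of predicting zero.*

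*Proof.* Apply Theorem 1 with $k_0=0$, and let $\delta\to0$ after $N\to\infty$. The function $M^G$ is continuous. Estimating the first $m$ coefficients of $\Sigma_W$ directly, and letting $s$ and then $m$ grow, shows that $M^G(\infty)=0$. ∎

**Transfer.** A kernel learned at chance-level accuracy is still useful. Consider a second task with the same $W$, a fresh output layer and $N'$ fresh examples, predicted in sequence. Use the GP with kernel $k_{W'}$, where $W'$ is a posterior sample from the first task. By (4), its expected log loss per example exceeds that of a learner who knows $W$ by at most $c(N'M_N+1)/D$. This vanishes when $N\gg\sqrt D$ and $N'=O(D)$.

**Growing networks.** Suppose only (A1)–(A3), and that some $e^p$ kernels approximate $\Sigma_W$ to mean squared error $\zeta$. Revealing the nearest one shows that $I^G(s)\le p+s\zeta/2$. Since $M^G(s)\le2I^G(s)/s$, Theorem 1 gives

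$$
M_N\le\zeta+8Dp/N^2+c\eta .
$$

So filters with description length $p\ll D$ are learned from order $\sqrt{Dp}$ examples.

### 3.2 The number of channels needed for GP behaviour

Consider a ConvNet without skip connections, with $C$ channels in every hidden layer, $\sigma_b>0$, and ReLU or erf nonlinearity. Take $k_0=k_\infty$, the ConvNet kernel of Garriga-Alonso et al. (2019), centred and normalised as in Section 2.1. Assume that it is not zero.

**Corollary 2.** *Let $C\to\infty$ at any rate. Then $\mathrm{KL}_N\to0$ if and only if $N^2/(CD)\to0$. If $N^2/(CD)$ is bounded away from zero, then $\mathrm{KL}_N\asymp N^2/(CD)$.*

*Proof.* Appendix A.2 shows that $\theta^2=O(1/C)$, and that the component of $\Sigma_W$ along $\Sigma_\infty$ has variance $a\asymp1/C$. Part 3 of Theorem 1 then gives $\mathrm{KL}_N=O(t/C)$. Estimating that one component linearly shows $M^G(0)-M^G(s)\ge sa^2/(1+sa)$. Hence

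$$
\mathrm{KL}_N\ge\tfrac12\int_0^t\big(M^G(0)-M^G(s)\big)ds-o(t/C)\ge\tfrac12\big(at-\log(1+at)\big)-o(t/C).\qquad∎
$$

### 3.3 The exact learning curve of a deep network

Now let the pixels be iid standard normal, and choose the strides so that patches do not overlap. Then $r=1$. Take $\sigma_b=0$ and $\sigma_w=1$, and centre every layer: $h^{(\ell)}=\phi(A^{(\ell)})-\mathbb E_X\phi(A^{(\ell)})$. The nonlinearity is Lipschitz, scaled so that $\operatorname{Var}\phi(z)=1$ for standard normal $z$. The depth and channel counts are fixed, and the filter size $F$ grows.

Let $\kappa(a)=\operatorname{Cov}(\phi(z),\phi(z'))$ for standard normals with correlation $a$. Let $R=(R^{(1)},\dots,R^{(L)})$ be square matrices of operator norm at most one. The rows and columns of $R^{(\ell)}$ are indexed by pairs $(i,j)$ of an output and an input channel of layer $\ell$. Define

$$
V^{(0)}=\mathbf I,\qquad K^{(\ell)}_{ii'}=\frac1{C^{(\ell-1)}}\sum_{j,j'}R^{(\ell)}_{ij,i'j'}V^{(\ell-1)}_{jj'},\qquad V^{(\ell)}_{ii'}=\kappa\big(K^{(\ell)}_{ii'}\big). \tag{12}
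$$

The ConvNet kernel recursion passes two images through one random network. Eq. (12) is its dual: it passes one random image through two networks whose filters have overlaps $R$. With $\rho=(1-\sigma^2)/(1+\epsilon)$, set

$$
\xi(R)=\Big(\frac{\rho}{C^{(L)}}\Big)^2\|V^{(L)}\|_{\rm F}^2,\qquad \mathcal S(R)=-\sum_{\ell=1}^L\Big(\operatorname{tr}R^{(\ell)}+\log\det(\mathbf I-R^{(\ell)})\Big).
$$

With $R$ ranging over symmetric matrices $0\preceq R^{(\ell)}\prec\mathbf I$, define

$$
P(\lambda)=\sup_R\{\lambda\xi(R)-\mathcal S(R)\},\qquad \lambda_c=\inf_{R:\,\xi(R)>0}\frac{\mathcal S(R)}{\xi(R)}.
$$

**Theorem 2.** *Let $F\to\infty$ with $F=o(D)$ and $N^2/(2DF)\to\lambda\in(0,\infty)$. Then*

$$
\frac{I_N}F\to\frac{\lambda\xi(\mathbf I)-P(\lambda)}2,\qquad M_N\to\xi(\mathbf I)-P'(\lambda),
$$

*the second limit holding wherever the convex function $P$ is differentiable. Moreover, $0<\lambda_c<\infty$, and:*

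*(a) For $\lambda<\lambda_c$, $M_N$ tends to $\xi(\mathbf I)$, the limiting prior variance.*

*(b) If $L\ge2$, the limiting error drops discontinuously at $\lambda_c$.*

*(c) Suppose every $C^{(\ell)}=1$ and $\phi$ is not affine. Put $\chi=\mathbb E\phi'(z)^2>1$. Then $\lambda_c\sim L^2\log\chi/(2\rho^2)$ as $L\to\infty$.*

The proof is in Appendix A.3. In case (c), the critical sample size is asymptotically $(L/\rho)\sqrt{DF\log\chi}$. For the ReLU, $\chi=\pi/(\pi-1)$.

## 4 Related work

Seroussi et al. (2023) argue that a CNN whose output layer has large fan-in behaves as a GP with an adapted kernel. For fixed filter size, the feature learning scale in their two-layer example is of order $N^2/(CD)$, which anticipates the scaling in Corollary 2. Their derivation uses mean-field and Gaussian approximations. Baglioni et al. (2026) treat width proportional to sample size through a Wishart ansatz.

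Yang et al. (2023) retain representation learning at infinite width by replicating the outputs. Bassetti et al. (2026) and Papagiannouli et al. (2026) prove large deviation principles for the kernel on a fixed set of inputs. Theorem 1 has one output and a growing training set, and needs no limit in width. It can also be read as a result on Bayesian deep kernel learning (Wilson et al., 2016) with a linear base kernel.

Exact Bayes-optimal asymptotics are known for shallow networks with few hidden units (Aubin et al., 2018). Camilli et al. (2025) treat deep dense networks in a regime where they reduce to linear models. We know of no earlier proof of an exact recovery threshold for a nonlinear network of arbitrary depth with all layers unknown.

Square-root sample sizes have linear precedents. Kong and Valiant (2018) estimate the explained variance of a linear model before it can be fitted. Cai and Zhang (2018) show that one singular subspace of a rectangular matrix can be easier to estimate than the other. Closest to Theorem 1, Montanari and Wu (2024) reduce estimation of the short factor of a very rectangular low-rank matrix to a symmetric Gaussian model. Their observations have independent additive Gaussian noise, whereas ours are labels that mix all locations through an unknown nonlinear feature map. Reductions of weak, conditionally independent observations to Gaussian channels appear in Krzakala et al. (2016).

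Finally, once the problem is Gaussian, our solution in Appendix A.3 follows the convexity method of Chen et al. (2022) for tensor estimation. It uses overlap concentration of the kind established by Barbier (2021).

## 5 Conclusions and future work

For $1\ll N\ll D$, a training set is worth one noisy observation of a CNN's kernel, at signal-to-noise ratio $N^2/2D$. This determines when the kernel is learned and when the GP limit fails, and it gives exact learning curves for a family of deep networks.

The dense output layer is essential to our argument, and we have assumed standardised Gaussian labels and finite-range dependence. It would be useful to extend the equivalence to classification likelihoods and to images with long-range correlations. Our thresholds are statistical, and we do not know whether an efficient algorithm reaches the one in Theorem 2 when $L\ge2$.

## References

- L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. *ICML*, 2020.
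- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.
- P. Baglioni et al. Kernel renormalization in Bayesian deep neural networks: the equivalent Wishart ansatz in the proportional regime. arXiv:2605.29684, 2026.
- J. Barbier. Overlap matrix concentration in optimal Bayesian inference. *Information and Inference*, 2021.
- F. Bassetti, V. De Palma, L. Ladelli. Large deviation principles for convolutional Bayesian neural networks. arXiv:2603.06023, 2026.
- F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260, 2024.
- T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*, 2018.
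- F. Camilli, D. Tieplova, E. Bergamin, J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. *COLT*, 2025.
- H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Annales Henri Lebesgue*, 2022.
- A. Garriga-Alonso, C. E. Rasmussen, L. Aitchison. Deep convolutional networks as shallow Gaussian processes. *ICLR*, 2019.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 2005.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- F. Krzakala, J. Xu, L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.
- A. Montanari, Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Annals of Statistics*, 2024.
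- R. Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.
- K. Papagiannouli, D. Trevisan, G. P. Zito. Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.
- M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Information Theory*, 2009.
- I. Seroussi, G. Naveh, Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. *Nature Communications*, 2023.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- A. G. Wilson, Z. Hu, R. Salakhutdinov, E. Xing. Deep kernel learning. *AISTATS*, 2016.
- A. X. Yang et al. A theory of representation learning gives a deep generalisation of kernel methods. *ICML*, 2023.

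## A Appendix

### A.1 Technical notes on moments

We prove Lemma 1. Split the locations into $r$ classes, within each of which the receptive fields are independent. We use the Marcinkiewicz–Zygmund inequality: if $p\ge2$ and the $\zeta_j$ are conditionally independent and centred, then $\|\sum_j\zeta_j\|_p^2\le c_p\sum_j\|\zeta_j\|_p^2$.

**Part (a).** For square-integrable $g$, put $g_\mu=\mathbb E[g\mid X_{[\mu]}]-\mathbb Eg$. By (A2) and Bessel's inequality in each class,

$$
\mathbb E_{X,X'}[g(X)k_W(X,X')g(X')]=\frac1D\sum_\mu|\mathbb E_Xg_\mu\Phi_{W,\mu}|^2\le\frac1D\sum_\mu\mathbb Eg_\mu^2\le\frac rD\,\mathbb Eg^2 .
$$

The operator is positive with trace at most one, so $\|k_W\|^2\le r/D$.

**Part (b).** Write $\boldsymbol\Delta_W=D^{-1}\sum_\mu\mathbf A_\mu$, where $\mathbf A_\mu$ is the Gram matrix of $q_{W,\mu}-q_{0,\mu}$ minus its mean given $W$. Its entries have $L^8$ norm at most $2\theta$. The entrywise bound follows by applying the inequality above in each class.

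By centring, $\mathbb E[\mathbf A_\mu^2\mid W]=a_\mu\mathbf I$, where $\|a_\mu\|_2\le4N\theta^2$. Also $\mathbb E\operatorname{tr}\mathbf A_\mu^4\le\mathbb E\|\mathbf A_\mu\|_{\rm F}^4\le16N^4\theta^4$. Within a class the $\mathbf A_\mu$ are independent and centred given $W$. Using $\operatorname{tr}(\mathbf A\mathbf A')^2\le\operatorname{tr}\mathbf A^2\mathbf A'^2$, we get

$$
\mathbb E\operatorname{tr}\Big(\sum_\mu\mathbf A_\mu\Big)^4\le3N\sum_{\mu\ne\nu}\mathbb Ea_\mu a_\nu+\sum_\mu\mathbb E\operatorname{tr}\mathbf A_\mu^4\le64\,\theta^4D^2N^3 .
$$

Combine the classes by the triangle inequality. The bounds for $\mathbf K_W$ and $\mathbf K_0$ are the case where the reference kernel is zero.

**Part (c).** Given $W$, $f$ and $\tilde X$, the summands are iid. As $\|y_j\|_8\le c$, their centred sum has $L^4$ norm at most $c\sqrt N\|g_W\|_8$. The conditional mean of the sum is $(N-1)\sqrt u\,\mathbb E_X[g_W(\tilde X,X)f(X)]$. Given $W$ and $\tilde X$, this is a centred Gaussian. By part (a) its variance is at most $rN\alpha\,\mathbb E_Xg_W(\tilde X,X)^2$, so it obeys the same bound. ∎

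### A.2 Kernel fluctuations in wide networks

Here constants may depend on the fixed architecture and the pixel distribution.

**Upper bound.** Let $\hat V^{(\ell)}_\mu(X,X')=C^{-1}\sum_ih^{(\ell)}_{i,\mu}(X)h^{(\ell)}_{i,\mu}(X')$. We claim that for every $p$ its $L^p$ distance over $W$ from its limit is $O(C^{-1/2})$, uniformly in $X,X'$.

Given the layers below, $\hat V^{(\ell)}_\mu$ is an average of $C$ iid terms. It is therefore within $O(C^{-1/2})$ of its conditional mean in every $L^p$. That mean is $\mathbb E\phi(z_1)\phi(z_2)$, for a Gaussian pair whose covariance $\Gamma$ is affine in $\hat V^{(\ell-1)}$ and has diagonal at least $\sigma_b^2$.

For erf, this expectation is Lipschitz in $\Gamma$. For the ReLU, its derivative in $\Gamma_{12}$ lies in $[0,1/2]$, and its derivative in $\Gamma_{11}$ is $\sqrt{\det\Gamma}/(4\pi\Gamma_{11})\le\sqrt{\Gamma_{22}}/(4\pi\sigma_b)$. Hölder's inequality and induction over layers prove the claim. Centring and dividing by $\epsilon+\tau_\mu$ preserve it, so $\theta=O(C^{-1/2})$.

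**Lower bound.** Regard a last-layer activation $a$ as an $L^2$ function of the receptive field at $\mu$. Put $\bar h=\phi(a)-\mathbb E_X\phi(a)$, and define

$$
\tau(a)=\mathbb E_X\bar h^2,\qquad \psi(a)=(1-\sigma^2)\sum_{\nu\sim\mu}\mathbb E_{X,X'}\big[\bar h(X)\bar h(X')q_{\infty,\nu}(X,X')\big].
$$

Both are continuous on $L^2$ and bounded by a constant times $\mathbb E_Xa^2$. If $a_1,\dots,a_C$ are the last-layer activations, then

$$
\langle\Sigma_W,\Sigma_\infty\rangle=\frac{C^{-1}\sum_i\psi(a_i)}{\epsilon+C^{-1}\sum_i\tau(a_i)}.
$$

Given the layers below, the $a_i$ are iid centred Gaussians. By the upper bound, their covariance converges in probability in Hilbert–Schmidt norm, and so does its trace. Their law therefore converges weakly, with all moments of the norm, to a centred Gaussian law.

Apply the central limit theorem and the delta method conditionally, along almost surely convergent subsequences. Fatou's lemma gives

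$$
\liminf_{C\to\infty}C\operatorname{Var}\langle\Sigma_W,\Sigma_\infty\rangle\ge\frac{\operatorname{Var}(\psi-\beta\tau)}{(\epsilon+\mathbb E\tau)^2},\qquad \beta=\frac{\mathbb E\psi}{\epsilon+\mathbb E\tau}=\|\Sigma_\infty\|^2>0,
$$

with moments on the right taken under the limit law. The continuous function $\psi-\beta\tau$ vanishes at $a=0$, which lies in the support of that law. Its mean is $\beta\epsilon>0$. It is thus not almost surely constant, and its variance is positive. ∎

### A.3 Solving the denoising problem

We prove Theorem 2. Theorem 1 applies with $\theta$ bounded, $\eta\to0$ and $t\sim\lambda F$. For the two limits it suffices to show that

$$
2I^G(\lambda F)/F\to\lambda\xi(\mathbf I)-P(\lambda). \tag{13}
$$

Indeed, derivatives of converging concave functions converge wherever the limit is differentiable. This gives the limit of $M^G$, and part 2 of Theorem 1 transfers it to $M_N$.

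The Hermite expansion gives $\kappa(a)=\sum_{n\ge1}b_na^n$, with $b_n\ge0$ and $\sum_nb_n=1$. The operator norm is submultiplicative under entrywise products, so inductively

$$
\|V^{(\ell)}\|_{\rm op}\le\|K^{(\ell)}\|_{\rm op}\le\|R^{(\ell)}\|_{\rm op}\|V^{(\ell-1)}\|_{\rm op}\le1. \tag{14}
$$

Thus $\xi$ is well defined and continuous.

**An invariant model.** Arrange the filters of layer $\ell$ as a matrix with $F$ rows and columns indexed by $(i,j)$, rescaled to have $\mathcal N(0,1/F)$ entries. Let $w^{(\ell)}$ be its polar factor, which is uniform among matrices with orthonormal columns. For two networks put $R^{(\ell)}=w^{(\ell)\top}w'^{(\ell)}$.

There is a Hilbert-valued map $\Psi$ with $\langle\Psi_w,\Psi_{w'}\rangle=\xi(R)$. To construct it, start from orthonormal vectors $\psi^{(0)}_j$ and set

$$
a^{(\ell)}_i=\frac{\sum_jw^{(\ell)}_{\cdot,ij}\otimes\psi^{(\ell-1)}_j}{\sqrt{C^{(\ell-1)}}},\qquad \psi_i^{(\ell)}=\bigoplus_{n\ge1}\sqrt{b_n}\,(a_i^{(\ell)})^{\otimes n},\qquad \Psi_w=\frac\rho{C^{(L)}}\sum_i(\psi_i^{(L)})^{\otimes2}.
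$$

Call $W$ typical if every rescaled filter matrix has entries at most $F^{-1/4}$ in size and Gram matrix within $F^{-1/4}$ of $\mathbf I$. This has probability tending to one. Uniformly over typical pairs,

$$
\langle\Sigma_W,\Sigma_{W'}\rangle=\xi(R)+o(1). \tag{15}
$$

To see this, take any sequence of typical pairs along which $R$ converges. At each layer, the joint activations of the two networks are sums of $F$ independent centred vectors. Their coefficients tend to zero, and their fourth moments stay bounded by induction. Lyapunov's theorem gives a Gaussian limit, with identity covariance within each network and cross-covariance $K^{(\ell)}$. The activities then have limiting cross-covariance $V^{(\ell)}$, and (11) gives (15).

Now observe $\Sigma_W$ at signal-to-noise ratio $s$ and $\Psi_w$ at $\lambda F-s$. By I-MMSE, the derivative of the information in $s$ is

$$
\tfrac14\,\mathbb E\big[\|\Sigma_W-\Sigma_{W'}\|^2-\|\Psi_w-\Psi_{w'}\|^2\big].
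$$

Both $W$ and the posterior sample $W'$ have the prior as marginal, and both maps are bounded. By (15) the derivative is $o(1)$ uniformly in $s$. We may therefore replace $\Sigma_W$ by $\Psi_w$ in (13).

**Side information.** For $\Lambda=(\Lambda_1,\dots,\Lambda_L)$ with $\Lambda_\ell\succeq0$, observe $\sqrt{\lambda F}\,\Psi_w$ and each $\sqrt F\,w^{(\ell)}\Lambda_\ell^{1/2}$ in independent white noise. Let $I(\lambda,\Lambda)$ be the information. Treating tuples as block-diagonal matrices, put

$$
P_F(\lambda,\Lambda)=\lambda\xi(\mathbf I)+\operatorname{tr}\Lambda-2I(\lambda,\Lambda)/F .
$$

The information in a Gaussian channel is concave in its precision matrix, with gradient half the error covariance (Payaró and Palomar, 2009). This extends to bounded Hilbert-valued signals by projection. Hence $P_F$ is convex, and

$$
\nabla P_F=(\mathbb E\xi(R),\ \mathbb ER),\qquad 0\preceq\mathbb ER\preceq\mathbf I,
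$$

where $R$ is the overlap of two independent posterior samples. The $P_F$ are uniformly Lipschitz. Let $P_\infty$ be any subsequential limit.

At $\lambda=0$, the interpolation just used lets us replace each $w^{(\ell)}$ by the original Gaussian matrix, since their mean squared distance tends to zero. Thus

$$
P_\infty(0,\Lambda)=g(\Lambda):=\operatorname{tr}\Lambda-\log\det(\mathbf I+\Lambda).
$$

For $0\preceq R\preceq\mathbf I$, we have $\sup_{\Lambda\succeq0}\{\operatorname{tr}R\Lambda-g(\Lambda)\}=\mathcal S(R)$. This is infinite if $R$ has an eigenvalue equal to one.

**The overlap concentrates.** Fix an interior point at which $P_\infty$ is differentiable. We show that $R-\mathbb ER\to0$ in probability there.

Let $x=w^{(\ell)}e$ for a unit vector $e$. Adding $\gamma ee^\top$ to $\Lambda_\ell$ amounts to observing $\sqrt F\,vx+\mathcal B_v$ for $0\le v\le\gamma$, where $\mathcal B$ is Brownian motion. Let $m_v$ and $\Gamma_v$ be the posterior mean and covariance of $x$ at time $v$. Then $m_v$ is a martingale, and $\mathbb E|m_v|^2$ is the derivative of $P_F$ in direction $ee^\top$. By convexity and the differentiability of $P_\infty$,

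$$
d_\gamma:=\mathbb E|m_\gamma-m_0|^2\quad\text{satisfies}\quad\lim_{\gamma\to0}\limsup_Fd_\gamma=0 .
$$

Let $\mathcal Z_v$ be the likelihood ratio of all observations against pure noise. Itô's formula gives the filtering equations

$$
dm_v=\sqrt F\,\Gamma_v\,d\tilde{\mathcal B}_v,\qquad d\log\mathcal Z_v=\tfrac F2|m_v|^2dv+\sqrt F\,m_v\cdot d\tilde{\mathcal B}_v,
$$

where $\tilde{\mathcal B}$ is the innovation Brownian motion.

The first equation gives $F\int_0^\gamma\mathbb E\|\Gamma_v\|_{\rm F}^2dv\le1$. Choose $v\le\gamma$ with $\mathbb E\|\Gamma_v\|_{\rm F}^2\le1/(F\gamma)$. The law of total covariance yields $\mathbb E\|\Gamma_0\|_{\rm op}\le(F\gamma)^{-1/2}+d_\gamma$. So $\mathbb E\|\Gamma_0\|_{\rm op}\to0$. Applying this to every column gives $R^{(\ell)}-\bar w^\top\bar w\to0$ in probability, where $\bar w$ is the posterior mean of $w^{(\ell)}$.

The second equation gives

$$
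\mathbb E\Big||m_0|^2-\frac2{F\gamma}\log\frac{\mathcal Z_\gamma}{\mathcal Z_0}\Big|\le2\sqrt{d_\gamma}+\frac2{\sqrt{F\gamma}} .
$$

Given $w$, the variable $\log\mathcal Z_v$ is an $O(\sqrt F)$-Lipschitz function of Gaussian noise. Its conditional mean does not depend on $w$, by invariance under rotations of each $w^{(\ell)}$. Its variance is therefore $O(F)$.

Letting $F\to\infty$ and then $\gamma\to0$ shows that $|m_0|^2=e^\top\bar w^\top\bar we$ concentrates. This holds for every $e$, so $R$ concentrates. Gradients of convex functions converge at points of differentiability, and we conclude that at all such interior points

$$
\partial_\lambda P_\infty=\xi(\nabla_\Lambda P_\infty). \tag{16}
$$

**Identifying the limit.** At such a point put $R=\nabla_\Lambda P_\infty$. By (16), the tangent plane has the form $\lambda\xi(R)+\operatorname{tr}R\Lambda-b$. It lies below $g$ at $\lambda=0$, so $b\ge\mathcal S(R)$. Points of differentiability are dense, and approaching $(\lambda,0)$ gives $P_\infty(\lambda,0)\le P(\lambda)$.

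Conversely, fix $0\prec R\prec\mathbf I$ and put $\Lambda=(\mathbf I-R)^{-1}-\mathbf I$, so that $\nabla g(\Lambda)=R$. Approach $(0,\Lambda)$ through interior points of differentiability. By (16), any limit of their gradients has the form $(\xi(R'),R')$, and it is a subgradient at $(0,\Lambda)$. Since $g$ is differentiable, $R'=R$. Hence

$$
P_\infty(\lambda,0)\ge g(\Lambda)+\lambda\xi(R)-\operatorname{tr}R\Lambda=\lambda\xi(R)-\mathcal S(R).
$$

This extends to singular $R$ by continuity. Every subsequential limit thus satisfies $P_\infty(\lambda,0)=P(\lambda)$, which is (13).

**The transition.** By (14) and the arithmetic–geometric mean inequality, $\xi(R)\le\xi(\mathbf I)$ and

$$
\mathcal S(R)\ge\frac12\sum_\ell\|R^{(\ell)}\|_{\rm op}^2\ge\frac L2\Big(\frac{\xi(R)}{\xi(\mathbf I)}\Big)^{1/L}. \tag{17}
$$

So $\lambda_c>0$, and it is finite because $\xi>0$ near $\mathbf I$. For $\lambda<\lambda_c$ we have $P=0$. The prior variance lies between $M_N$ and $\mathbb E\|\Sigma_W\|^2\to\xi(\mathbf I)$, which gives (a).

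For $\lambda>\lambda_c$, a maximiser $R$ satisfies $\lambda\xi(R)>\mathcal S(R)$, and $P'(\lambda)=\xi(R)$ where the derivative exists. By (17),

$$
\big(\xi(R)/\xi(\mathbf I)\big)^{1-1/L}>L/(2\lambda\xi(\mathbf I)).
$$

For $L\ge2$ this keeps $P'(\lambda)$ away from zero as $\lambda\downarrow\lambda_c$, proving (b).

**Large depth.** In case (c), $V^{(\ell)}=\kappa(R^{(\ell)}V^{(\ell-1)})$ is scalar. On $[0,1]$ the function $\kappa$ is increasing and strictly convex, fixes $0$ and $1$, and has $\kappa'(1)=\chi$.

For the upper bound, choose $1-R^{(\ell)}=L^{-2}\chi^{-(L-\ell+1)}$. Since $1-\kappa(a)\le\chi(1-a)$, we get $V^{(L)}\ge1-1/L$, while $\mathcal S(R)\le\frac12L^2\log\chi+O(L\log L)$.

For the lower bound, let $L\ge2$ and suppose first that $0<V^{(L)}<L^{-2}$. Then (17) gives $\rho^2\mathcal S/\xi\ge L^3/2$. Otherwise, $R^{(\ell)}$ is at least the $(L-\ell+1)$th iterate of $\kappa^{-1}$ at $L^{-2}$. Fix $1<\chi'<\chi$. By strict convexity, these iterates enter any fixed neighbourhood of $1$ within $O(\log L)$ steps. In a small enough neighbourhood, their distance to $1$ shrinks by a factor of at least $\chi'$ per step. Thus $\mathcal S(R)\ge\frac12L^2\log\chi'-O(L\log L)$. As $\xi\le\rho^2$, letting $\chi'\uparrow\chi$ proves (c). ∎
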